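\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\def\cB{\mathcal B}\def\cC{\mathcal C}\def\cM{\mathcal M}\def\cS{\mathcal S}
\def\mE{\mathrm E}\def\mP{\mathrm P}\def\rT{\mathrm T}

\title{Conditional Screening for Survival Outcomes at Every Signal Strength: The Minimax Rate in the Sparse Cox Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional screening is meant to uncover biomarkers that are masked by other, often much stronger, prognostic factors. Existing guarantees for high-dimensional Cox regression, however, either bound the size of the effects or assume the curvature that such a bound would supply. We determine how the difficulty of the problem depends on this size. Suppose there are $n$ patients and $p$ continuous covariates, of which $s$ are active, and the linear predictor has standard deviation $B\ge1$. Put $H=s\log p$. When $n$ exceeds a constant multiple of $H$, the minimax error for recovering the linear predictor up to scale is of order
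$$\sqrt{H/n}+\sqrt{BH}/n+BH/n^2 .$$
Thus the Cox model has the rate of linear regression until $B$ reaches $n$, and beyond that point the unknown baseline hazard imposes a loss on every method. Best subset partial likelihood attains the rate. For sub-Gaussian covariates, iterating the likelihood ratio version of conditional screening attains it in polynomial time up to powers of $\log n$, and selects exactly the active variables when their coefficients exceed the resulting error. No faithfulness condition is needed, and censoring may depend on the covariates.
\end{abstract}

\section{Introduction}

Studies of cancer prognosis record thousands of biomarkers on a few hundred patients, and their analysis usually starts with screening. Marginal screening (Fan and Lv, 2008; Fan, Feng and Wu, 2010; Zhao and Li, 2012) overlooks \emph{hidden} variables, which matter jointly but show little marginal association with survival. Following Barut, Fan and Verhasselt (2016), Hong, Kang and Li (2016) proposed to measure what each candidate adds to a Cox model that already contains some known biomarkers. Their theory assumes that every active variable is visible given this set. They left open the analysis of the likelihood ratio version, CS-PLIK, and the choice of the conditioning set from the data. Procedures that enlarge the set step by step were later studied by Hong, Zheng and Li (2019), Lin, Cheng and Ing (2023) and Sanyal and Prempeh (2026); see Wang (2009) for the linear model.

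The second simulated example of Hong, Kang and Li raises a more basic question. A known variable with coefficient $10$ masks another with coefficient $1$, and conditioning uncovers the latter from only $100$ patients. Their bounds are silent at this scale, because the constants deteriorate exponentially with the $\ell_1$ norm of the coefficients. The gap is not peculiar to that paper. The guarantees we know of for sparse Cox regression either bound the linear predictor or take a lower bound on the curvature of the partial likelihood as a hypothesis (Bradic, Fan and Jiang, 2011; Huang et al., 2013; Kong and Nan, 2014). Yet a model with $s$ effects of unit size already has coefficients of $\ell_1$ norm $s$. How strong can the signal be before it starts to conceal its own components?

We answer this question up to constants. Let $B$ be the standard deviation of the linear predictor, and let $H=s\log p$. We show that the part of the linear predictor that must be missed has standard deviation of order
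\begin{equation}\label{eq:psi}
\psi(H)=\sqrt{\frac Hn}+\frac{\sqrt{BH}}{n}+\frac{BH}{n^2}.
\end{equation}
The first term is the rate for sparse linear regression. It dominates for all $B\le n$, although relative risks may then be exponentially large in $n$. The other two terms are the price of the unknown baseline hazard, and they are paid even when the dominant coefficient is known exactly.

The closest results concern binary outcomes, where the role of signal strength was settled by Hsu and Mazumdar (2024), Kuchelmeister and van de Geer (2024) and Chardon, Lerasle and Mourtada (2024). In dimension $d$ the corresponding error is $\sqrt{Bd/n}+Bd/n$, up to logarithms. Comparison with \eqref{eq:psi} gives a simple description. \emph{Cox regression is as hard as the harder of two problems: linear regression on $n$ patients, and logistic regression on $n^2$ pairs of patients.}

The upper bounds hold for the ordinary partial likelihood and rest on two inequalities. The first says that it is at least as informative as any family of matched pairs (Proposition~\ref{prop:match}). The second is an entropy bound on how well a wrong risk score can explain the order of the failures (Lemma~\ref{lem:entropy}). Several ingredients are borrowed. These are the matched pair likelihood of Holt and Prentice (1974), the use of Hellinger distances for counting processes (van de Geer, 1995), the one-step analysis of greedy methods by Shalev-Shwartz, Srebro and Zhang (2010), and the use of Ramsey's theorem to obtain order invariance (Moran, Snir and Manber, 1985). Our design condition resembles the two-dimensional margin condition of Chardon, Lerasle and Mourtada.

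Section 2 describes the model and the procedures. Section 3 gives the conditions and the results, Section 4 works out three examples, and Section 5 discusses what remains open. All proofs are in the Appendix.

\section{Model}

\subsection{The Cox Proportional Hazards Model}
Let $(Z_i,T_i,C_i)$, $i=1,\dots,n$, be independent copies of a covariate vector $Z\in\mathbb R^p$, a survival time $T$ and a censoring time $C$, where $T$ and $C$ are independent given $Z$. We observe $Z_i$, $X_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$. The hazard is
$$\lambda(t;Z)=\lambda_0(t)e^{\eta},\qquad \eta=\alpha^\rT Z .$$
The baseline hazard $\lambda_0$ is unknown, and its integral $\Lambda_0(t)$ tends to infinity. The covariates have mean zero, variance one and covariance matrix $\Sigma$. Throughout, $p\ge n$.

A possibly empty set $\cC$ of $q$ covariates is specified in advance. Let $\cM=\{j\notin\cC:\alpha_j\ne0\}$ and $s=|\cM|\ge1$. The number of observed failures is $D=\sum_i\delta_i$, and the negative log partial likelihood is
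$$L(\beta)=\sum_{i=1}^n\delta_i\log\sum_{l:\,X_l\ge X_i}\exp\{\beta^\rT(Z_l-Z_i)\}\ \ge 0 .$$

\subsection{Iterated Conditional Screening}
Fix an integer $m\ge s$. Let $\Theta$ be the set of vectors in $[-n^3,n^3]^p$ with at most $m$ nonzero entries outside $\cC$. The cube ensures that minimizers exist when the data are separated. We do not assume that $\alpha$ lies in it. For $\cS\supseteq\cC$ with $|\cS\setminus\cC|\le m$, let $\ell(\cS)$ be the minimum of $L$ over the vectors in $\Theta$ supported on $\cS$.

Up to the restriction to the cube, $\ell(\cS)-\ell(\cS\cup\{j\})$ is the CS-PLIK statistic of variable $j$ given $\cS$. \emph{Iterated conditional screening} (ICS) starts from $\cS_0=\cC$ and forms $\cS_{t+1}$ by adding to $\cS_t$ a variable with the largest statistic. After $m$ steps it returns $\cS_m$ and the fitted coefficients. This is forward regression for the Cox model, and it solves at most $mp$ convex programs. We also consider the \emph{best subset} estimator, which minimizes $L$ over $\Theta$. Neither procedure uses the value of $B$.

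\section{Theoretical Results}

\subsection{Definitions and Basic Properties}
Write $\|\beta\|_\Sigma^2=\beta^\rT\Sigma\beta$, $B=\|\alpha\|_\Sigma$ and $\Delta(\beta)=L(\beta)-L(\alpha)$. Except in Theorem~\ref{thm:lower}, put
$$H=(q+m)\log p,\qquad \psi=\psi(H),\qquad n_e=\min(n,\,n^2/B).$$
The effective sample size $n_e$ is roughly the number of disjoint pairs of patients whose risks are within a constant factor of each other.

\begin{definition}
The unexplained signal of $\beta$ is $\rho(\beta)=\min_{c\in\mathbb R}\|\alpha-c\beta\|_\Sigma$. Writing $\beta=b\alpha+v$ with $\alpha^\rT\Sigma v=0$, we also put $r(\beta)=\|v\|_\Sigma+|b-1|\min(B,1)$.
\end{definition}

So $\rho(\beta)\le B$ is the residual standard deviation when $\eta$ is regressed on the score $\beta^\rT Z$. It ignores the scale of $\beta$, which affects neither the selected variables nor the ranking of patients. The quantity $r(\beta)$ is a norm of $\beta-\alpha$ and includes the relative error in scale. The information available against an error of size $\rho$ will turn out to be
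$$G(\rho)=\begin{cases}n_e\rho^2,&0\le\rho\le1,\\ \min(n,\,n^2\rho/B),&\rho\ge1.\end{cases}$$

Let $\sigma(z)=1/(1+e^{-z})$. For two patients $i$ and $l$, put $z=\eta_i-\eta_l$ and $z'=\beta^\rT(Z_i-Z_l)$, and define
$$h_{il}=1-\sqrt{\sigma(z)\sigma(z')}-\sqrt{\sigma(-z)\sigma(-z')}\ \ge\ \tfrac12\{\sigma(z)-\sigma(z')\}^2 .$$
Call the pair \emph{resolved} if one member fails while both are at risk. The next inequality needs no condition on the covariates, the coefficients or the amount of censoring.

\begin{proposition}\label{prop:match}
Fix $\beta$, and let $\mathcal P$ be any family of disjoint pairs determined by $(Z_i,C_i)_{i\le n}$. Then
$$\mE\exp\Big\{-\tfrac12\Delta(\beta)+\sum_{\{i,l\}\in\mathcal P\ \mathrm{resolved}}h_{il}\Big\}\le1 .$$
\end{proposition}

The pairs are only a device of proof, so they may be chosen with knowledge of $\alpha$ and $\beta$.

\subsection{Regularity Conditions}
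Let $\cB$ be the set of vectors with at most $2m$ nonzero entries outside $\cC$.

\begin{condition}\label{cond:Z}
There are $\phi\in[1/n,1]$ and $M\ge1$ such that:
\begin{enumerate}
\item $\|\beta\|_\Sigma^2\ge\phi\|\beta\|_2^2$ for all $\beta\in\cB$;
\item if $\beta,\beta'\in\cB$ and $\beta^\rT Z,\beta'^\rT Z$ are uncorrelated with unit variances, then their joint density and their marginal densities exist and are at most $M$.
\end{enumerate}
\end{condition}

\begin{condition}\label{cond:C}
$\mP(\delta=1)\ge\pi_0>0$.
\end{condition}

Condition~\ref{cond:Z}.2 holds with an absolute constant for every log-concave distribution (Lov\'asz and Vempala, 2007). It also holds for linear transforms of independent standardized variables with bounded densities (Rudelson and Vershynin, 2015). There is no upper bound on $\alpha$ or on the eigenvalues of $\Sigma$, and nothing is assumed about marginal or conditional associations with survival. In Theorems~\ref{thm:geom}, \ref{thm:upper} and \ref{thm:select} and their proofs, \emph{constants depend only on $M$ and $\pi_0$}.

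\subsection{Properties of the Partial Likelihood}

\begin{theorem}\label{thm:geom}
Suppose Conditions~\ref{cond:Z} and \ref{cond:C} hold. There are constants $c_0\in(0,1]$ and $A_1>0$ with the following property. If $A_0\ge576/c_0$ and $n\ge A_0H$, then with probability at least $1-10/p$, simultaneously for all $\beta\in\Theta$:
\begin{enumerate}
\item[(a)] $\Delta(\beta)\ge-33H$;
\item[(b)] if $n_e\ge A_0H/2$, then $\Delta(\beta)\ge c_0n_e\min\{r(\beta),1\}^2-34H$;
\item[(c)] if $\rho(\beta)\ge A_0\psi$, then $\Delta(\beta)\ge c_0G(\rho(\beta))/16\ge36H$;
\item[(d)] if $\rho(\beta)\ge\max(2,A_0\psi)$, then $L(\beta)\ge D\log\{n\rho(\beta)/B\}-A_1n$.
\end{enumerate}
\end{theorem}

The coefficient of the logarithm in (d) is exactly $D$. This precision is what allows a greedy method to make progress when most of the signal is still missing.

\subsection{The Minimax Rate}
Let $K=\max\{1,\max_{i\le n,\,j\in\cM}|Z_{ij}|\}$.

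\begin{theorem}\label{thm:upper}
Suppose Conditions~\ref{cond:Z} and \ref{cond:C} hold. There is a constant $A$ such that, if $n\ge AH$, the following holds with probability at least $1-A(1/H+\log n/n)$. Let $\widehat\beta$ be the best subset estimator or, provided that $m\ge AK^2\phi^{-1}s\log n$, the ICS estimator. Then
$$\rho(\widehat\beta)\le A\Big(\sqrt{\frac Hn}+\frac{\sqrt{BH}}n+\frac{BH}{n^2}\Big).$$
If in addition $n_e\ge AH$, then $r(\widehat\beta)\le A\sqrt{H/n_e}$.
\end{theorem}

In particular, the variables missed by ICS satisfy $\sum_{j\notin\cS_m}\alpha_j^2\le A^2\psi^2/\phi$. The next result shows that none of the three terms can be improved.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_*>0$ and $p_0$ for which the following holds. Let $Z\sim N(0,I_p)$ and $\cC=\{1\}$, and suppose there is no censoring. Let $p\ge p_0$, $s\le\sqrt p$, $s\log p\le n$, $B\ge1$ and $0<\theta\le c_*\psi(s\log p)/\sqrt s$. Consider the vectors $\alpha$ with $\|\alpha\|_2=B$, $\alpha_1>0$, and exactly $s$ other nonzero entries, all equal to $\theta$.
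\begin{enumerate}
\item For every procedure that selects at most $\sqrt p$ variables, there are such an $\alpha$ and a baseline hazard under which, with probability at least $1/2$, it misses more than half of $\cM$.
\item For every estimator $\widehat\beta$, there are such an $\alpha$ and a baseline hazard under which $\rho(\widehat\beta)\ge\theta\sqrt s/2$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

The procedures here may use the actual survival times, the value of $\alpha_1$, and unlimited computation. Taking $m=s$ in Theorem~\ref{thm:upper}, we conclude that \emph{$\psi(s\log p)$ is the minimax rate for $\rho$ at every $B\ge1$}, when $1\le q\le s\le\sqrt p$ and $n$ is at least a constant multiple of $s\log p$. For fixed $\phi$, ICS attains this rate with $s$ replaced by $s\log n$ for bounded covariates, and by $s\log^2n$ for sub-Gaussian ones.

\subsection{Controlling False Selections}
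After ICS we test each selected variable given all the others, and keep
$$\widehat\cM=\big\{j\in\cS_m\setminus\cC:\ \ell(\cS_m\setminus\{j\})-\ell(\cS_m)>34H\big\}.$$
The numerical constant has not been optimized.

\begin{theorem}\label{thm:select}
Under the assumptions of Theorem~\ref{thm:upper} for ICS, and on the same event, if $\min_{j\in\cM}|\alpha_j|>A\psi/\sqrt\phi$, then $\cM\subseteq\cS_m$ and $\widehat\cM=\cM$.
\end{theorem}

\section{Examples}
In each example the censoring is arbitrary, subject to Condition~\ref{cond:C}. The first two follow designs simulated by Hong, Kang and Li (2016).

\medskip\noindent\emph{Example} 1. Let $Z$ be normal with all correlations $1/2$, and let $\alpha=(1,1,1,1,1,-2.5,0,\dots,0)^\rT$. Then $Z_6$ is independent of $T$. Condition~\ref{cond:Z} holds with $M=1$ and $\phi=1/2$, and $K^2\le6\log n$ with probability tending to one. Take $\cC$ empty and $m$ a large multiple of $\log^2n$. Then $\mP(\widehat\cM=\cM)\to1$ whenever $\log^2n\log p=o(n)$. No prior knowledge is needed.

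\medskip\noindent\emph{Example} 2. Let $Z\sim N(0,I_p)$ with $p$ polynomial in $n$. Suppose a known variable has coefficient $n^b$, with $b\ge0$, and one unknown variable has coefficient $n^{-a}\le n^b$. The unknown variable is found with probability tending to one if
$$a<\min\{1/2,\ 1-b/2,\ 2-b\}.$$
If the inequality is reversed, no procedure can find it uniformly over baseline hazards, even without censoring. For $b\le1$, the known effect does not move the boundary $a=1/2$.

\medskip\noindent\emph{Example} 3. Let the covariates be independent and uniform, with $s$ coefficients equal to $\pm1$ and the rest zero. Then $B=\sqrt s$ and $K\le\sqrt3$. Exact selection holds once $n$ exceeds a constant multiple of $s\log n\log p$. A constant exponential in $\|\alpha\|_1$ would instead require $n$ to be exponential in $s$.

\section{Discussion}
We have found the minimax rate for the prognostic score in the sparse Cox model at all signal strengths, and shown that repeated conditional screening nearly attains it. The boundedness assumptions customary in this area can be dropped at no cost in rate for $B\le n$. The regimes with $B>n$ are extreme in practice, but they mark exactly where the analogy with linear regression ends.

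Our results have four limitations. First, Condition~\ref{cond:Z} excludes discrete covariates. Some restriction is necessary, because with a few binary covariates and very large effects the data reveal little more than the order of the strata. Second, we have not optimized the dependence on $\pi_0$, which matters for rare events. Third, we do not know whether the factors of $\log n$ for ICS can be removed. Finally, the rate is sharp for the total missed signal, but when $s$ grows, the conditions on the smallest coefficient in Theorems~\ref{thm:lower} and \ref{thm:select} differ by a factor $\sqrt s$, besides logarithms.

\section*{References}
{\small\begin{description}\setlength{\itemsep}{0pt}
\item Barut, E., Fan, J. and Verhasselt, A. (2016). Conditional sure independence screening. \emph{J. Amer. Statist. Assoc.} 111, 1266--1277.
\item Bradic, J., Fan, J. and Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. \emph{Ann. Statist.} 39, 3092--3120.
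\item Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
\item Fan, J., Feng, Y. and Wu, Y. (2010). High-dimensional variable selection for Cox's proportional hazards model. \emph{IMS Collections} 6, 70--86.
\item Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B} 70, 849--911.
\item Holt, J. D. and Prentice, R. L. (1974). Survival analyses in twin studies and matched pair experiments. \emph{Biometrika} 61, 17--30.
\item Hong, H. G., Kang, J. and Li, Y. (2016). Conditional screening for ultra-high dimensional covariates with survival outcomes. arXiv:1603.06145.
\item Hong, H. G., Zheng, Q. and Li, Y. (2019). Forward regression for Cox models with high-dimensional covariates. \emph{J. Multivariate Anal.} 173, 268--290.
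\item Hsu, D. and Mazumdar, A. (2024). On the sample complexity of parameter estimation in logistic regression with normal design. \emph{Conference on Learning Theory}.
\item Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. \emph{Ann. Statist.} 41, 1142--1165.
\item Kong, S. and Nan, B. (2014). Non-asymptotic oracle inequalities for the high-dimensional Cox regression via lasso. \emph{Statist. Sinica} 24, 25--42.
\item Kuchelmeister, F. and van de Geer, S. (2024). Finite sample rates for logistic regression with small noise or few samples. \emph{Sankhy\=a A}.
\item Lin, C.-T., Cheng, Y.-J. and Ing, C.-K. (2023). Greedy variable selection for high-dimensional Cox models. \emph{Statist. Sinica} 33.
\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.
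\item McDiarmid, C. and Reed, B. (2006). Concentration for self-bounding functions and an inequality of Talagrand. \emph{Random Structures Algorithms} 29, 549--557.
\item Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. \emph{J. ACM} 32, 938--949.
\item Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.}, 9594--9617.
\item Sanyal, N. and Prempeh, P. N. (2026). Structured screen-and-select for ultra-high-dimensional variable selection. arXiv:2609.24945.
\item Shalev-Shwartz, S., Srebro, N. and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM J. Optim.} 20, 2807--2832.
\item van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Ann. Statist.} 23, 1779--1801.
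\item Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. \emph{J. Amer. Statist. Assoc.} 104, 1512--1524.
\item Zhao, S. D. and Li, Y. (2012). Principled sure independence screening for Cox models with ultra-high-dimensional covariates. \emph{J. Multivariate Anal.} 105, 397--411.
\end{description}}

\section{Appendix}
Put $u_i=\log\Lambda_0(T_i)=\varepsilon_i-\eta_i$. The $e^{\varepsilon_i}$ are standard exponential variables, independent of each other and of all $(Z_i,C_i)$. Almost surely the $u_i$ are distinct and ordered as the $T_i$. We write $c$ and $A'$ for positive constants whose values may change between occurrences.

The function $G$ is nondecreasing, and $G(t\rho)\le t^2G(\rho)$ for $t\ge1$. If $n\ge16H$, then
\begin{equation}\label{eq:G}
\min(n,tH)\le G(t\psi)\le9t^2H\qquad(t\ge1).
\end{equation}
To see this, put $y=BH/n^2$, so that $\psi=\sqrt{H/n}+\sqrt y+y$ and $H/n_e=\max(H/n,y)$. The lower bound follows from $\psi^2\ge H/n_e$ and $\psi\ge y$. For the upper bound it suffices to take $t=1$. If $\psi\le1$, then $\psi\le3\sqrt{H/n_e}$. If $\psi>1$, then $y>1/4$, so $\psi\le4y$ and $G(\psi)\le4H$.

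\subsection{Proof of Proposition~\ref{prop:match}}
Condition on all $(Z_i,C_i)$. Given the time of an observed failure and the history before it, the failing patient is drawn from the risk set $\mathcal R$ with probabilities $p_i\propto e^{\eta_i}$. Let $p_i'\propto e^{\beta^\rT Z_i}$ be the corresponding probabilities under $\beta$.

The random variable in the proposition is a product over failures. If patient $i$ fails, the factor is $(p_i'/p_i)^{1/2}$, multiplied by $e^{h_{il}}$ when $\{i,l\}\in\mathcal P$ and $l\in\mathcal R$. A pair contained in $\mathcal R$ contributes
$$e^{h_{il}}\big(\sqrt{p_ip_i'}+\sqrt{p_lp_l'}\big)=e^{h_{il}}(1-h_{il})\sqrt{(p_i+p_l)(p_i'+p_l')}\le\sqrt{(p_i+p_l)(p_i'+p_l')}$$
to the conditional mean of this factor. Every other member of $\mathcal R$ contributes $\sqrt{p_ip_i'}$. By the Cauchy--Schwarz inequality the total is at most one, so the partial products form a supermartingale. \qed

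\subsection{Proof of Theorem~\ref{thm:geom}}
We first treat a fixed $\beta\in\Theta$.

\begin{lemma}\label{lem:pairs}
There is a constant $c_0\in(0,1]$ such that, for all $t>0$:
\begin{enumerate}
\item[(i)] $\mP\big[\Delta(\beta)\le c_0n_e\min\{r(\beta),1\}^2-2t\big]\le e^{-t}+2e^{-c_0n_e}$;
\item[(ii)] if $\rho=\rho(\beta)\ge1$, then $\mP\big[\Delta(\beta)\le c_0G(\rho)-2t\big]\le e^{-t}+2e^{-c_0G(\rho)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\beta=b\alpha+\nu v_0$, where $\nu\ge0$, $v_0\in\cB$, $\|v_0\|_\Sigma=1$ and $\alpha^\rT\Sigma v_0=0$. If $\nu=0$, any such $v_0$ will do. For $\beta\neq0$ we have $\rho^2=B^2\nu^2/(b^2B^2+\nu^2)$. Hence, in all cases,
\begin{equation}\label{eq:nu}
|b|\,\rho(\beta)\le\nu .
\end{equation}

Put $x=\eta/B$, $y=v_0^\rT Z$ and $R=\sqrt{8/\pi_0}$. Call a patient \emph{good} if $|x|\le R$, $|y|\le R$ and $\mP(\delta=1\mid Z,C)\ge\pi_0/2$. The last event has probability at least $\pi_0/2$. So by Chebyshev's inequality a patient is good with probability at least $\pi_0/4$.

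For two patients, let $\dot x$ and $\dot y$ be the differences of their values of $x$ and $y$. The vector $(\dot x,\dot y)$ has density at most $M$, and $z=B\dot x$, $z'=bz+\nu\dot y$. For $|a|\le1$ and $0<w\le1$, cut $[-2R,2R]$ into at most $(4R+1)/w$ intervals of length at most $w$, and consider which of them contains $x+ay$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:collide}
\mP(\text{both good},\ |\dot x+a\dot y|\le w)\ge\gamma w,\qquad\gamma=\frac{(\pi_0/4)^2}{4R+1}.
\end{equation}
Let $\epsilon=\gamma/(32RM)$.

\emph{Step 1: informative pairs.} For (i), put $g=\min(1,1/B)$ and $d=\min\{r(\beta),1\}$, where we may assume $d>0$. Link two good patients if $|\dot x|\le g$ and $|z-z'|>\epsilon d$. Consider the set
$$\{|\dot x|\le g,\ |\dot y|\le2R,\ |(1-b)B\dot x-\nu\dot y|\le\epsilon d\}.$$
If $\nu\ge d/2$, its sections in $\dot y$ have length at most $4\epsilon$. Otherwise $|1-b|\min(B,1)\ge d/2$, and its sections in $\dot x$ have length at most $4\epsilon g$. In both cases its area is at most $16R\epsilon g$. By \eqref{eq:collide}, a link therefore has probability at least $\gamma g/2$. A linked pair has $|z|\le1$, and so $h_{il}\ge cd^2$.

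For (ii), put $g=\rho/B\le1$ and $d=1$. Link two good patients if $|\dot x+g\dot y/2|\le\epsilon g/4$ and $|\dot y|>\epsilon$. By \eqref{eq:collide}, a link has probability at least $\gamma\epsilon g/4-M\epsilon^2g\ge\gamma\epsilon g/8$. For a linked pair, $z$ and $\dot y$ have opposite signs and
$$\rho|\dot y|/4\le|z|\le3\rho|\dot y|/4 .$$
By \eqref{eq:nu}, $|bz|\le3\nu|\dot y|/4$, so $zz'\le0$. Since also $|z|\ge\epsilon/4$, we get $h_{il}\ge c$.

In both cases a link has probability at least $cg$ and forces $|\dot x|\le2Rg$. So, given one patient, another is linked to that patient with probability at most $8MR^2g$. Put $N=\min(n,n^2g)$. This equals $n_e$ in case (i) and $G(\rho)$ in case (ii).

\emph{Step 2: a large matching.} Let $J$ be the largest number of disjoint linked pairs. Let $k$ be the largest integer in $[2,n]$ with $32MR^2g(k-2)\le1$, and form $\lfloor n/k\rfloor$ disjoint blocks of $k$ patients. Given that two members of a block are linked, with probability at least $1/2$ neither has another link in the block. Pairs of this kind are disjoint. Therefore
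$$\mE J\ge c\lfloor n/k\rfloor k^2g\ge cN,$$
since $k\ge\min\{n,1/(32MR^2g)\}$.

We use the following result of McDiarmid and Reed (2006). Let $f\ge0$ be a function of independent variables, and let $f_i$ be its infimum over the $i$th variable. If $0\le f-f_i\le1$ and $\sum_i(f-f_i)\le af$, then
$$\mP(f\le\mE f-t)\le\exp\{-t^2/(2a\mE f+2t/3)\}.$$
Changing one patient lowers $J$ by at most one, and can do so only if that patient belongs to a fixed maximum matching. The result thus applies with $a=2$, and gives $\mP(J\le\mE J/2)\le e^{-\mE J/18}$.

\emph{Step 3: conclusion.} Let $\mathcal P$ be a maximum matching. A pair is resolved whenever the member with the smaller censoring time is observed to fail. So, given all $(Z_i,C_i)$, the pairs in $\mathcal P$ are resolved independently, each with probability at least $\pi_0/2$. By Chernoff's bound and Step 2, the sum in Proposition~\ref{prop:match} is at least $cNd^2$, except with probability $2e^{-cN}$. That proposition and Markov's inequality finish the proof.
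\end{proof}

\begin{lemma}\label{lem:entropy}
If $\rho=\rho(\beta)\ge1$, then with probability at least $1-2e^{-n}$,
$$L(\beta)\ge D\log(n\rho/B)-\{9+\log(10M)\}n .$$
\end{lemma}

\begin{proof}
Put $a_i=\beta^\rT Z_i/\|\beta\|_\Sigma$. If $\beta=0$, take instead $a_i=v_0^\rT Z_i$, with $v_0$ as in the previous proof. Put $t_i=u_i/B$. By Condition~\ref{cond:Z}.2, $(a_i,\eta_i/B)$ has density at most $MB/\rho$. The same bound holds for $(a_i,t_i)$, because $\varepsilon_i$ is independent of $Z_i$.

Let $W_i=(1+a_i^2)(1+t_i^2)\ge1$. Since $B\ge\rho\ge1$ and $\mE\varepsilon_i^2\le2$, we have $\mE\sqrt{W_i}\le\sqrt8$. Hence the event $\Omega=\{\prod_iW_i\le e^{6n}\}$ has probability at least $1-e^{-n}$.

For a fixed set $I$ of $k$ patients, define
$$P_I=\prod_{i\in I}\frac{\exp(\beta^\rT Z_i)}{\sum_{l\in I:\,t_l\ge t_i}\exp(\beta^\rT Z_l)} .$$
This is a function of $(a_i,t_i)_{i\in I}$. For fixed $a_i$, its values over the $k!$ orders of the $t_i$ sum to one. Its mean would therefore be $1/k!$ if these $2k$ variables were independent standard Cauchy. On the set where $\prod_{i\in I}W_i\le e^{6n}$, their true density is at most $(10MB/\rho)^ke^{6n}$ times that Cauchy density. Using $n^k/k!\le e^n$, we obtain
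$$\mE(P_I;\Omega)\le\frac{(10MB/\rho)^ke^{6n}}{k!}\le\Big(\frac B{n\rho}\Big)^k(10M)^ne^{7n}.$$
Apply Markov's inequality and a union bound over the $2^n$ sets $I$. Except with probability $2e^{-n}$, every $I$ satisfies
$$P_I\le\{B/(n\rho)\}^{|I|}(10M)^ne^{9n}.$$
Now take $I$ to be the set of observed failures. The risk set at a failure contains all later failures, so $e^{-L(\beta)}\le P_I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geom}]
Let $\Theta'$ consist of the points of $\Theta$ whose entries are multiples of $p^{-10}$. Then $|\Theta'|\le p^mp^{14(q+m)}\le e^{15H}$. By Chebyshev's inequality, $\max_{i,j}|Z_{ij}|\le p^2$ except with probability $p^{-2}$. On this event $L$ is $2p^3$-Lipschitz in the $\ell_1$ norm.

Given $\beta\in\Theta$, let $\beta'=0$ if $\|\beta\|_1<p^{-4}$, and otherwise obtain $\beta'\in\Theta'$ by rounding toward zero. Then $\|\beta-\beta'\|_\Sigma\le\|\beta-\beta'\|_1\le p^{-4}$, so
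$$|L(\beta)-L(\beta')|\le1,\qquad|r(\beta)-r(\beta')|\le2p^{-4}.$$
Moreover, $\rho(\beta')\ge\rho(\beta)/2$ whenever $\rho(\beta)\ge\psi$. This is clear if $\beta'=0$, since $\rho(0)=B$. In the other case $\|\beta\|_\Sigma\ge p^{-5}$ by Condition~\ref{cond:Z}.1, and $\|\beta-\beta'\|_\Sigma\le p^{-9}$. Hence
$$\rho(\beta)\le\rho(\beta')+B\|\beta-\beta'\|_\Sigma/\|\beta'\|_\Sigma\le\rho(\beta')+2Bp^{-4},$$
while $\psi\ge Bp^{-2}$.

Take $t=16H$ and apply a union bound over $\Theta'$ to the following statements:
\begin{itemize}
\item Proposition~\ref{prop:match} with $\mathcal P$ empty, which gives $\mP\{\Delta(\beta')\le-2t\}\le e^{-t}$;
\item Lemma~\ref{lem:pairs}(i), if $n_e\ge A_0H/2$;
\item Lemma~\ref{lem:pairs}(ii) and Lemma~\ref{lem:entropy}, at the points with $\rho(\beta')\ge\max(1,A_0\psi/2)$. At these points $G(\rho(\beta'))\ge A_0H/4$, by \eqref{eq:G}.
\end{itemize}
The total failure probability is at most $9e^{-H}+p^{-2}\le10/p$. Passing from $\beta'$ to $\beta$ gives (a), (b) and (d), with $A_1=11+\log(10M)$.

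For (c), let $\rho=\rho(\beta)\ge A_0\psi$. By \eqref{eq:G}, $c_0G(\rho)/16\ge36H$. If $\rho\ge2$, Lemma~\ref{lem:pairs}(ii) at $\beta'$ gives $\Delta(\beta)\ge c_0G(\rho)/4-33H$, which suffices.

If $\rho<2$, then $BH/n^2<2/A_0$, so (b) applies. We have $r(\beta)\ge\min(\rho,1)/2$. This follows from \eqref{eq:nu} when $|b|\ge1/2$, and from $|b-1|\ge1/2$ and $\rho\le B$ otherwise. Since $G(\rho)\le2n_e\min(\rho,1)^2$, part (b) gives $\Delta(\beta)\ge c_0G(\rho)/8-34H$, which again suffices.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
We compare each fit with a shrunken version $\kappa\alpha$ of the truth, choosing $\kappa$ according to how much signal is still missing. By Condition~\ref{cond:Z}.1, $\kappa\alpha\in\Theta$ whenever $0\le\kappa B\le n^{5/2}$.

\begin{lemma}\label{lem:shrink}
Let $n\ge16H$. There is a constant $A_2\ge1$ such that the following hold with probability at least $1-A'(1/H+\log n/n)$:
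\begin{enumerate}
\item[(i)] $D\ge\pi_0n/2$;
\item[(ii)] for every $\kappa\in\{1/4,1/8,\dots\}$ with $1\le\kappa B\le n^2/H$,
$$L(\kappa\alpha)\le D\log\Big(1+\frac{A_2n^2}{\kappa BD}\Big)\le\frac{A_2n^2}{\kappa B};$$
\item[(iii)] some multiple of $\alpha$ lies in $\Theta$ and has $\Delta\le H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Chernoff's bound. For $0<\kappa\le1/4$, put
$$V=\sum_{i\ne l}g_{il},\qquad g_{il}=I(\eta_l-\eta_i<\varepsilon_l-\varepsilon_i)\,e^{\kappa(\eta_l-\eta_i)}.$$
Anyone else at risk when $i$ fails has $u_l>u_i$. So Jensen's inequality gives $L(\kappa\alpha)\le D\log(1+V/D)\le V$.

Let $\mu=1/(\kappa B)$. Condition on $\varepsilon_i$, $\varepsilon_l$ and one of $\eta_i,\eta_l$. The other has density at most $M/B$. So for $k=1,2$, the conditional mean of $g_{il}^k$ is at most $M\mu e^{k\kappa(\varepsilon_l-\varepsilon_i)}$. Also, $\mE e^{t\varepsilon_i}=\Gamma(1+t)$ is bounded for $|t|\le1/2$. It follows that $\mE g_{il}$ and $\mE g_{il}^2$ are at most $A'\mu$, and that the conditional mean of $g_{il}$ given either patient has second moment at most $A'\mu^2$. Hence
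$$\mE V\le A'n^2\mu,\qquad\mathrm{Var}\,V\le A'(n^2\mu+n^3\mu^2).$$
By Chebyshev's inequality, $\mP(V>A_2n^2\mu)\le A'(\kappa B/n^2+1/n)$ for a suitable $A_2$. Summing over the $O(\log n)$ values of $\kappa$ proves (ii).

For (iii), use $\alpha$ itself if $B\le n^{5/2}$. Otherwise take $\kappa=n^2/B\le1/4$. Then $\Delta(\kappa\alpha)\le V$ and $\mE V\le A'$, so Markov's inequality applies.
\end{proof}

Now fix the constants
$$a_1=(1+2A_2/\pi_0)e^{2(A_1+1)/\pi_0},\qquad a_2=32A_2a_1/c_0,\qquad A_0=\max(576/c_0,\ 8a_2).$$
Assume $n>9A_0^2H$, and work on the events of Theorem~\ref{thm:geom} and Lemma~\ref{lem:shrink}. The rest of the argument is deterministic.

\begin{lemma}\label{lem:gap}
There is a constant $c_1\in(0,1]$ with the following property. Let $\beta\in\Theta$ satisfy $\Delta(\beta)\ge A_0^2H$, and put $\rho=\max\{\rho(\beta),A_0\psi\}$. Then there is $\kappa\in(0,1]$ such that $\kappa\alpha\in\Theta$, $L(\kappa\alpha)<L(\beta)$ and
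\begin{equation}\label{eq:gap}
\{L(\beta)-L(\kappa\alpha)\}^2\ge c_1\kappa^2\rho^2\min\{n,L(\beta)\}\min\{n,\Delta(\beta)\}.
\end{equation}
\end{lemma}

\begin{proof}
First note that
\begin{equation}\label{eq:DG}
L(\beta)\ge\Delta(\beta)\ge c_0G(\rho)/16 .
\end{equation}
The second inequality is Theorem~\ref{thm:geom}(c) if $\rho=\rho(\beta)$, and follows from \eqref{eq:G} otherwise.

Put $\xi=n\rho/B$. In the first two cases below $\rho\ge8a_2$, and we let $\kappa$ be the power of two in $[a_2/\rho,2a_2/\rho)$. Then $\kappa\le1/4$. Also $\kappa B\le n^2/H$, because $\rho\ge A_0BH/n^2$.

\emph{Case 1: $\rho\ge8a_2$ and $\xi\ge a_1$.} Here $G(\rho)=n>G(A_0\psi)$, so $\rho=\rho(\beta)\le B$ and $\kappa B\ge1$. By Lemma~\ref{lem:shrink},
$$L(\kappa\alpha)\le D\log\Big(1+\frac{2A_2\xi}{\pi_0a_1}\Big)\le D\log\xi-D\log\frac{a_1}{1+2A_2/\pi_0}\le D\log\xi-(A_1+1)n .$$
Theorem~\ref{thm:geom}(d) now gives $L(\beta)-L(\kappa\alpha)\ge n$. Since $\kappa\rho\le2a_2$, \eqref{eq:gap} follows.

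\emph{Case 2: $\rho\ge8a_2$ and $\xi<a_1$.} Here $\kappa B\ge a_2n/\xi\ge1$ and $G(\rho)\ge n\xi/a_1$. By Lemma~\ref{lem:shrink} and \eqref{eq:DG},
$$L(\kappa\alpha)\le A_2n\xi/a_2=c_0n\xi/(32a_1)\le L(\beta)/2 .$$
Since $\kappa\rho\le2a_2$ and $\Delta(\beta)\le L(\beta)$, \eqref{eq:gap} follows.

\emph{Case 3: $\rho<8a_2$.} Here $\psi<1$, so $B\le n^2/H$ and $\alpha\in\Theta$. Take $\kappa=1$. We claim that $\min\{n,L(\alpha)\}\le A'n_e$. This is trivial if $B\le n$. If $B>n$, Theorem~\ref{thm:geom}(a) and Lemma~\ref{lem:shrink}(ii) give
$$L(\alpha)\le L(\alpha/4)+33H\le(4A_2+33)n^2/B .$$
By \eqref{eq:DG}, $n_e\rho^2\le A'\Delta(\beta)$. Therefore
$$\rho^2\min\{n,L(\beta)\}\le\rho^2\{A'n_e+\Delta(\beta)\}\le A'\Delta(\beta),$$
which implies \eqref{eq:gap}.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\cS\supseteq\cC$ with $|\cS\setminus\cC|<m$, and let $\beta$ attain $\ell(\cS)$. If $\kappa\alpha\in\Theta$ and $L(\kappa\alpha)<\ell(\cS)$, then some $j\in\cM\setminus\cS$ satisfies
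$$\ell(\cS)-\ell(\cS\cup\{j\})\ge\frac{\phi\,\{\ell(\cS)-L(\kappa\alpha)\}^2}{8K^2s\,\kappa^2\rho(\beta)^2\min\{n,\ell(\cS)\}} .$$
\end{lemma}

\begin{proof}
Let $U=\nabla L(\beta)$. By convexity, and by the optimality of $\beta$ in the coordinates of $\cS$,
$$L(\kappa\alpha)-\ell(\cS)\ge U^\rT(\kappa\alpha-\beta)\ge\kappa\sum_{j\in\cM\setminus\cS}\alpha_jU_j .$$
For every real $c$, the vector $\alpha-c\beta$ lies in $\cB$ and agrees with $\alpha$ outside $\cS$. Hence
\begin{equation}\label{eq:missed}
\sum_{j\notin\cS}\alpha_j^2\le\rho(\beta)^2/\phi .
\end{equation}
So some $j\in\cM\setminus\cS$ has $U_j^2\ge\phi\{\ell(\cS)-L(\kappa\alpha)\}^2/\{s\kappa^2\rho(\beta)^2\}$.

Let $f(t)$ be the value of $L$ after moving coordinate $j$ a distance $t$ in the direction of descent. Let $p_i(t)$ be the fitted probability of patient $i$ in the risk set at that patient's failure. Then $f''(t)$ is a sum of risk set variances of $Z_j$. Bounding each variance by the second moment about $Z_{ij}$, and using $1-p_i\le-\log p_i$, gives
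$$f''(t)\le4K^2\sum_i\delta_i\{1-p_i(t)\}\le4K^2\min\{n,f(t)\}.$$
In the same way, $|U_j|\le2K\min\{n,\ell(\cS)\}$. While $f$ is decreasing, we thus have $f''\le Q$, where $Q=4K^2\min\{n,\ell(\cS)\}$. The step $t=|U_j|/Q\le1$ stays in the cube and lowers $f$ by at least $U_j^2/(2Q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\Delta_t=\ell(\cS_t)-L(\alpha)$ and $\zeta=c_1\phi/(8K^2s)$. The sequence $\Delta_t$ is nonincreasing, and $\Delta_0\le L(0)\le n\log n$. As long as $\Delta_t\ge A_0^2H$, Lemmas~\ref{lem:gap} and \ref{lem:step} give
$$\Delta_{t+1}\le\Delta_t-\zeta\min(n,\Delta_t).$$
If this held for $\lceil\zeta^{-1}\log n\rceil$ steps, it would bring $\Delta_t$ down to $n$, and as many further steps would bring it down to $1$. So ICS has $\Delta(\widehat\beta)\le A_0^2H$ once $m\ge2\lceil\zeta^{-1}\log n\rceil$. The best subset estimator has $\Delta(\widehat\beta)\le H$, by Lemma~\ref{lem:shrink}(iii).

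Take the constant $A$ sufficiently large. If $\rho(\widehat\beta)>A\psi$, then Theorem~\ref{thm:geom}(c) and \eqref{eq:G} would give $\Delta(\widehat\beta)\ge c_0AH/16>A_0^2H$, a contradiction. If $n_e\ge AH$, then Theorem~\ref{thm:geom}(b) gives $\min\{r(\widehat\beta),1\}^2\le(A_0^2+34)H/(c_0n_e)<1$. This proves the bound on $r(\widehat\beta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
In this proof $H=s\log p$, and constants are absolute. Put $\rho=\theta\sqrt s$. Since $\psi(H)\le3B$, taking $c_*\le1/6$ gives $\rho\le B/2$. Thus $\alpha_1=(B^2-\rho^2)^{1/2}\ge B/2$. Draw $\cM$ uniformly among the $s$-subsets of $\{2,\dots,p\}$. Write $\eta_i=\alpha_1Z_{i1}+x_i$, where $x_i\sim N(0,\rho^2)$ is independent of $Z_{i1}$.

\emph{Step 1: the information in the ranks.} Given the covariates, the order of the survival times has probability $e^{-L(\alpha)}$. Let $\mathcal I$ be the mutual information between $\cM$ and the covariates together with this order. For every $\beta$ that does not depend on $\cM$, we have $\mathcal I\le\max_{\cM}\mE\Delta(\beta)$, because $\mE\Delta(\beta)$ is the Kullback--Leibler divergence from the law under $\beta$.

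Suppose $\rho\le1$, and take $\beta=(\alpha_1,0,\dots,0)^\rT$. The divergence is at most that of the full data with a common baseline hazard, which is $n(e^{\rho^2/2}-1)\le n\rho^2$. For a second bound, put $f(t)=L(\alpha+t(\beta-\alpha))$, so that $\mE f'(0)=0$. With $z=\eta_l-\eta_i$ and $\dot x=x_l-x_i$, bounding each risk set variance by a second moment gives
$$f''(t)\le\sum_{i\ne l}I(T_l>T_i)\,\sigma(z-t\dot x)\,\dot x^2 .$$
Given the covariates, $T_l>T_i$ has probability $\sigma(-z)$. Given $\dot x$, the variable $z$ has density at most $1/B$. Moreover,
$$\int\sigma(-z)\sigma(z-y)\,dz=\frac y{e^y-1}\le1+|y| .$$
Hence $\mE f''(t)\le A'n^2\rho^2/B$ on $[0,1]$. Together, the two bounds give $\mathcal I\le A'n_e\rho^2$.

Suppose $\rho>1$, and take $\beta=(\alpha_1/\rho,0,\dots,0)^\rT$. Put $w=\alpha_1(Z_{l1}-Z_{i1})$ and $W=\varepsilon_l-\varepsilon_i-\dot x$. These are independent, $\mE W^2\le6\rho^2$, and $T_l>T_i$ exactly when $w<W$. Since $L(\alpha)\ge0$ and $\log(1+\sum_la_l)\le\sum_l\log(1+a_l)$ for $a_l\geq0$,
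$$\mathcal I\le\mE L(\beta)\le\frac{n^2}B\,\mE\int_{-\infty}^W\log(1+e^{w/\rho})\,dw\le\frac{n^2}B\,\mE\Big(\rho+|W|+\frac{W^2}{2\rho}\Big)\le\frac{A'n^2\rho}B .$$

If $BH\le n^2$, then $\rho\le3c_*\sqrt{H/n_e}\le1$. If $BH>n^2$, then $\rho\le3c_*BH/n^2$, and each of the bounds above is at most $A'n^2\rho/B$. In both cases $\mathcal I\le A'c_*H$.

A fixed list of at most $\sqrt p$ variables contains at least half of $\cM$ with probability at most $2^s\{\sqrt p/(p-1)\}^{s/2}$. For large $p$ this is at most $e^{-H/8}$. By Fano's inequality for lists, a possibly randomized procedure based on the covariates and ranks contains at least half of $\cM$ with probability at most $8(\mathcal I+\log2)/H$. This is at most $1/4$ if $c_*$ is small and $p_0$ is large.

\emph{Step 2: reduction to ranks.} Fix an arbitrary procedure, and say that it \emph{fails} if it misses more than half of $\cM$. The joint law of the covariates and the variables $\Lambda_0(T_i)$ does not depend on $\lambda_0$. Put $l_i=\lceil\Lambda_0(T_i)/\tau\rceil$, and let $V_i$ be independent uniform variables on $(0,1)$. Choose $\tau$ small and then $N$ large, so that for each of the finitely many $\alpha$:
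\begin{itemize}
\item replacing every $\Lambda_0(T_i)$ by $\tau(l_i-1+V_i)$ changes this joint law by at most $1/16$ in total variation;
\item with probability at least $15/16$, the labels $l_i$ are distinct and at most $N$.
\end{itemize}
The first requirement can be met because cell averages of a density converge to it in $L^1$.

Let $k$ be a set of $n$ positive integers, and let $l$ be a vector of $n$ distinct labels in $\{1,\dots,N\}$. Assign the elements of $k$ to the patients in the order given by $l$, and add the $V_i$ to obtain artificial survival times. Let $F_{\alpha,l}(k)$ be the probability under $\alpha$ that the labels equal $l$ and that the procedure fails when given these artificial times.

Color $k$ by the finitely many numbers $F_{\alpha,l}(k)$, each rounded down to a multiple of $1/(16N^n)$. By Ramsey's theorem, there are integers $k_1<\dots<k_N$ all of whose $n$-subsets have the same color. Fix one such subset $k^\circ$. Let $\lambda_0$ equal $\tau$ on each $[k_j,k_j+1]$ and on $[k_N+1,\infty)$, and zero elsewhere.

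Under this baseline, after the replacement above, $T_i=k_{l_i}+V_i$ whenever $l_i\le N$. So the failure probability under $\alpha$ is at least
$$\sum_lF_{\alpha,l}(\{k_{l_1},\dots,k_{l_n}\})-\tfrac1{16}\ \ge\ \sum_lF_{\alpha,l}(k^\circ)-\tfrac2{16}.$$
The last sum is within $1/16$ of the failure probability of a rank procedure, namely the one that always uses the artificial times built from $k^\circ$. By Step 1, the failure probability of the original procedure, averaged over $\alpha$, is at least $3/4-3/16>1/2$. This proves part 1.

\emph{Step 3: estimation.} Apply part 1 to the procedure that selects the $s$ largest $|\widehat\beta_j|$ with $j\ge2$. When it fails, there are more than $s/2$ disjoint pairs $(j,j')$ with $\alpha_j=\theta$, $\alpha_{j'}=0$ and $|\widehat\beta_j|\le|\widehat\beta_{j'}|$. For every real $c$, each such pair contributes at least $\theta^2/2$ to $\|\alpha-c\widehat\beta\|_2^2$. Hence $\rho(\widehat\beta)\ge\theta\sqrt s/2$. \qed

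\subsection{Proof of Theorem~\ref{thm:select}}
By \eqref{eq:missed}, which holds for every $\beta\in\Theta$ supported on $\cS$, and by Theorem~\ref{thm:upper}, we have $\cM\subseteq\cS_m$. Theorem~\ref{thm:geom}(a) and Lemma~\ref{lem:shrink}(iii) give
$$L(\alpha)-33H\le\ell(\cS)\le L(\alpha)+H\qquad\text{whenever }\cC\cup\cM\subseteq\cS\subseteq\cS_m .$$
So deleting from $\cS_m$ a variable outside $\cC\cup\cM$ raises $\ell$ by at most $34H$.

If $j\in\cM$, then by \eqref{eq:missed} the fit on $\cS_m\setminus\{j\}$ has $\rho\ge\sqrt\phi\,|\alpha_j|\ge A_0\psi$. Theorem~\ref{thm:geom}(c) gives $\ell(\cS_m\setminus\{j\})\ge L(\alpha)+36H$. So deleting $j$ raises $\ell$ by at least $35H$. Therefore $\widehat\cM=\cM$. \qed

\end{document}
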